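\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Limits of unbeatable imitation in unexploitable games with continuous actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Imitate-If-Better (IIB) strategy is unbeatable in unexploitable games with finitely many actions, and it was asked whether this extends to infinite action spaces.
We study totally symmetric games on $[0,1]^d$ whose finite restrictions are all unexploitable, with an arbitrary initial action of the imitator.
With three or more players, the answer is negative.
Suppose that a player who trails by $x$ copies a best opponent with probability $f(x)$, where $f$ is positive and non-decreasing.
We prove that this rule is unbeatable in all such games with Lipschitz payoffs if and only if $\int_0^1x^{d-1}\log(1/f(x))\,dx=\infty$.
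Thus both IIB and proportional imitation can be beaten.
We then consider all rules which copy an action of the previous round, remember $m$ rounds, and know the time but not the payoff function.
For three or more players and $1$-Lipschitz payoffs, the least worst-case loss per round over $T\geq m$ rounds is of exact order $(\sqrt m+\log T)^{-1/d}$ if $d\geq2$, and $(\sqrt{m/\log 2m}+\log T)^{-1}$ if $d=1$.
For two players, the corresponding orders are $T^{-1/d}$ and $(\log T)/T$, and IIB attains them.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent who does not know the rules of a game can still see what the others did and earned, and copy them.
Such behavior has been used to explain competitive outcomes in oligopoly \cite{Veg1997}, and copying with a probability proportional to the payoff difference has optimality properties in social learning \cite{Sch1998}.
The risk is that clever opponents may lead an imitator wherever they like.

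For two players with finitely many actions, this risk is well understood.
Duersch, Oechssler and Schipper \cite{DOS2012} proved that the Imitate-If-Better (IIB) strategy is unbeatable exactly when the game has no generalized rock-paper-scissors cycle.
They also gave sufficient conditions which cover many duopolies with continuous actions, and a three-player Cournot example in which the imitator is led around a cycle.
Tit-for-Tat \cite{DOS2014} and randomly perturbed payoffs \cite{Tsa2014} have been analyzed for two players as well.

For any number of players, Ueda \cite{Ued2023} introduced unexploitable games, in which every set of actions has a strongest member, and proved that IIB is unbeatable in them.
His proof needs a finite action space, and he left the infinite case open.
His later work on imitation across groups \cite{Ued2025} also assumes finitely many actions.
Yet prices, quantities and locations are naturally continuous.

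Here we determine how much of Ueda's theorem survives on the action space $[0,1]^d$, for games whose finite restrictions are all unexploitable and for arbitrary initial actions.
We obtain two results for $N\geq3$ players.

The first is an exact criterion.
Let a player who trails by $x$ follow IIB with a positive, non-decreasing probability $f(x)$, and otherwise keep her action.
She is unbeatable in all Lipschitz unexploitable games if and only if
\begin{align}
 \int_0^1x^{d-1}\log\frac1{f(x)}\,dx=\infty.
 \label{eq:criterion}
\end{align}
On an interval, for instance, $f(x)=\exp(-1/x)$ is safe and $f(x)=\exp(-1/x^{0.99})$ is not.
If payoffs are only required to be continuous, no $f$ is safe.

The second result limits every possible replacement of IIB which copies an action of the previous round without knowing the payoff function.
For $1$-Lipschitz payoffs, we find the least worst-case loss per round up to constant factors, for every horizon $T$ and every memory length.
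With any fixed memory length it is of order $(\log T)^{-1/d}$.
Even with perfect recall it is of order $T^{-1/(2d)}$ for $d\geq2$, against $T^{-1/d}$ for two players.
In this sense a third player doubles the dimension of the problem.

Two ideas are borrowed from real-time search.
Chains in which a wrong step sends the agent back are standard hard instances there \cite{KoeSim1996}.
Our long-memory rule uses the update of Korf's LRTA* algorithm \cite{Kor1990} and the usual potential argument for it \cite{KoeSim1995}.
What we add is the treatment of simultaneous moves and of an agent who may refuse to move, and the packing and ladder estimates which give Eq.~(\ref{eq:criterion}) and the rates.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:preliminaries} defines the games and strategies under study.
The theorems are stated and proved in Section~\ref{sec:results}.
Section~\ref{sec:example} gives an elementary game in which IIB is beaten, and Section~\ref{sec:conclusion} discusses the assumptions.

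\section{Setup}
\label{sec:setup}
There are $N\geq2$ players with the common action space $A=[0,1]^d$.
We write $\|\cdot\|$ for the maximum norm on $A$ and on $A^N$.
Payoffs $s_k:A^N\to\mathbb R$ are continuous and totally symmetric, that is, $s_k(\bm a)=s(a_k,a_{-k})$ for one function $s$ which is symmetric in its last $N-1$ arguments.
A game is \emph{$\kappa$-Lipschitz} if $|s_k(\bm a)-s_k(\bm a')|\leq\kappa\|\bm a-\bm a'\|$ for all $\bm a,\bm a'$, and \emph{Lipschitz} if this holds for some $\kappa$.

The imitator is always player $j$, and the other players are her opponents.
Her \emph{deficit} is
\begin{align}
 g(\bm a):=\max_{1\leq k\leq N}s_k(\bm a)-s_j(\bm a)\geq0.
\end{align}
When $g(\bm a)>0$, the players attaining the maximum are called \emph{best opponents}.
In a $1$-Lipschitz game $g$ is $2$-Lipschitz, and exchanging the actions of $j$ and $k$ shows that
\begin{align}
 |s_k(\bm a)-s_j(\bm a)|\leq\|a_k-a_j\|\leq1.
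 \label{eq:swap}
\end{align}

The game is repeated with simultaneous moves, and all actions and payoffs are observed after each round.
Strategies are Borel measurable.
With $\bm a^{(t)}$ the profile of round $t$, the \emph{loss per round} of player $j$ is
\begin{align}
 R_T:=\max_{k\neq j}\frac1T\sum_{t=1}^T\mathbb E\left[s_k(\bm a^{(t)})-s_j(\bm a^{(t)})\right]
 \leq\frac1T\sum_{t=1}^T\mathbb E\left[g(\bm a^{(t)})\right].
\end{align}
Logarithms are to base $2$ unless indicated.
Constants in $O$, $\Omega$ and $\Theta$ depend only on $N$ and $d$.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Unexploitable games}
\begin{definition}
\label{def:unexploitable}
A game is \emph{unexploitable} if every non-empty finite $A'\subseteq A$ contains an action $a^*$ such that $g(a^*,a_{-j})=0$ for all $a_{-j}\in (A')^{N-1}$.
\end{definition}
In other words, every finite restriction is unexploitable in the sense of \cite{Ued2023}.
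By continuity and the finite intersection property, the condition then holds for every non-empty closed $A'$.
Imposing it on arbitrary subsets would exclude even the linear public goods game on $[0,1]$, because $(0,1]$ has no smallest contribution.

\subsection{Unbeatable strategies}
As in \cite{DOS2012,Ued2025}, the initial action of the imitator is arbitrary.
\begin{definition}
A strategy of player $j$ is \emph{unbeatable} in a game if $\limsup_TR_T\leq0$ for every initial action and all strategies of the opponents.
It \emph{can be beaten} if $\liminf_TR_T>0$ for some initial action and some strategies of the opponents.
\end{definition}

\subsection{Imitation rules}
An imitation strategy plays an action which somebody used in the previous round \cite{Ued2023}.
IIB has the further virtue that it needs no knowledge of the game.
We retain both features.
\begin{definition}
A \emph{memory-$m$ imitation rule} selects in each round $t\geq2$ a random player, possibly $j$ herself, and plays the action which that player used in round $t-1$.
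The probabilities may depend on $t$ and on the action profiles and payoff vectors of the last $\min\{m,t-1\}$ rounds, but not otherwise on the payoff function.
\end{definition}
For $T\geq2$ and $1\leq m\leq T$, we define
\begin{align}
 \Lambda(m,T):=\inf\,\sup R_T.
\end{align}
The infimum is over memory-$m$ imitation rules, which may be designed for the given $N$, $d$ and $T$.
The supremum is over $1$-Lipschitz unexploitable games, initial actions and strategies of the opponents.
The case $m=T$ is perfect recall.

\begin{definition}
Let $f:(0,\infty)\to(0,1]$ be non-decreasing, and put $f(0):=0$.
After a round with profile $\bm a$, the rule \emph{$f$-IIB} copies a uniformly chosen best opponent with probability $f(g(\bm a))$, and otherwise repeats its action.
\end{definition}
This is a time-independent memory-one rule.
The choice $f=1$ on $(0,\infty)$ is the IIB strategy of \cite{Ued2023}, and $f(x)=\min\{x,1\}$ is a version of proportional imitation \cite{Sch1998}.

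\section{Results}
\label{sec:results}
For an integer $M\geq1$, we partition $A$ into $M^d$ cubes of side $1/M$, with a fixed convention for their boundaries.
We call them \emph{cells}.
When a cell is used as an action or inside a norm, it stands for its center.

\subsection{Order of actions}
\begin{lemma}
\label{lem:order}
In a $1$-Lipschitz unexploitable game, there is a linear order $\prec$ on $A$ with the following property.
If $g(\bm a)>0$ and $v$ is the greatest action in $\bm a$, then $v$ is played by a best opponent, and $\|x-a_j\|\geq g(\bm a)/2$ for all $x\succeq v$.
\end{lemma}
\begin{proof}
Call a linear order on $F\subseteq A$ \emph{good} if, in every profile in $F^N$, the greatest action present earns the highest payoff.
A finite $F$ has a good order: as in \cite{Ued2023}, put $a^*$ on top, remove it, and repeat.
The relations on $A$ which restrict to a good order on a given finite $F$ form a non-empty closed subset of the compact space $\{0,1\}^{A\times A}$.
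These subsets have the finite intersection property, so $A$ has a good order.

The first assertion follows.
If $x\succeq v$, then $g(x,a_{-j})=0$, and the second assertion holds because $g$ is $2$-Lipschitz.
\end{proof}

\begin{lemma}
\label{lem:cells}
For a $1$-Lipschitz unexploitable game and any $M$, there is a linear order $<$ on the cells with the following property.
For $c<c'$, put
\begin{align}
 w(c,c'):=4\min_{c''\geq c'}\|c-c''\|.
\end{align}
If $a_j\in c$ and $g(\bm a)>2/M$, then some best opponent plays in a cell $c^+>c$ with $w(c,c^+)\geq g(\bm a)$.
\end{lemma}
\begin{proof}
The sets $D(c):=\{x\in A: x\preceq y\text{ for some }y\in c\}$ are nested.
Order the cells so that $c\leq c'$ implies $D(c)\subseteq D(c')$.
Let $c^+$ be the cell containing the greatest action $v$ of $\bm a$.
Every $c''\geq c^+$ contains some $x\succeq v$, and Lemma~\ref{lem:order} gives $\|x-a_j\|\geq g(\bm a)/2>1/M$.
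Hence $c''\neq c$, which shows that $c<c^+$.
Moreover, $g(\bm a)/2\leq\|c-c''\|+1/M\leq2\|c-c''\|$.
\end{proof}

Points $x_1,\dots,x_n\in A$ with weights $w_1,\dots,w_n\in(0,4]$ are called \emph{separated} if $\|x_l-x_{l'}\|\geq w_l/4$ whenever $l<l'$.
Every chain of cells $c_0<\cdots<c_n$ gives a separated sequence, with $x_l=c_{l-1}$ and $w_l=w(c_{l-1},c_l)$.
We write $H(n):=\sum_{i=1}^ni^{-1/d}$.
Thus $H(n)\leq2n^{1-1/d}$ for $d\geq2$, and $H(n)\leq\log2n$ for $d=1$.

\begin{lemma}
\label{lem:packing}
For a separated sequence, put $\bar w_l:=\min\{w_1,\dots,w_l\}$. Then
\begin{align}
 \sum_{l=1}^n\bar w_l^{\,d}\leq8^d,\qquad \sum_{l=1}^nw_l\leq8H(n).
\end{align}
\end{lemma}
\begin{proof}
For $l<l'$ we have $\|x_l-x_{l'}\|\geq(\bar w_l+\bar w_{l'})/8$.
The open cubes with centers $x_l$ and sides $\bar w_l/4$ are therefore disjoint.
They lie in a cube of side $2$, which proves the first bound.
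Subsequences are also separated.
Applying the first bound to the $i$ terms of largest weight shows that the $i$-th largest weight is at most $8i^{-1/d}$.
\end{proof}

\subsection{Construction of unexploitable games}
The games in our proofs are all built in one way.
A \emph{trap} consists of a profile $(x;y_1,\dots,y_{N-1})$, a radius $\rho>0$ and a depth $\gamma>0$.
At a profile $\bm a$, it charges player $k$ the amount $\gamma\max\{0,1-\Delta/\rho\}$.
Here $\Delta$ is the distance from $(a_k,a_{-k})$ to $(x,y_1,\dots,y_{N-1})$, minimized over rearrangements of the $y_i$.
A family of traps defines a totally symmetric game, in which the payoff of a player is minus the largest charge on her.

Given a \emph{strength} function $\sigma:A\to\mathbb R$, a trap is \emph{admissible} if there is an index $i$ such that $\sigma(x')<\sigma(y')$ whenever $\|x'-x\|<\rho$ and $\|y'-y_i\|<\rho$.

\begin{lemma}
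\label{lem:traps}
Take finitely many admissible traps, or a sequence of admissible traps whose depths tend to zero.
The resulting game is continuous and unexploitable, and a player of maximal strength in a profile earns $0$.
If $\gamma\leq\kappa\rho$ for every trap, the game is $\kappa$-Lipschitz.
\end{lemma}
\begin{proof}
Each charge is $(\gamma/\rho)$-Lipschitz and lies in $[0,\gamma]$, which gives continuity and the Lipschitz bound.
A player with a positive charge faces a strictly stronger action.
Hence a player of maximal strength earns $0$, the highest possible payoff.
In Definition~\ref{def:unexploitable} we can take for $a^*$ a maximizer of $\sigma$ on $A'$.
\end{proof}

\subsection{A criterion for unbeatable imitation}
We begin with an estimate for $f$-IIB.
The idea is that a run of switches to stronger and stronger actions uses up volume.
Such a run must eventually include a switch at a small deficit, for which the opponents have to wait a long time.

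\begin{lemma}
\label{lem:drift}
Let player $j$ use $f$-IIB in a $1$-Lipschitz unexploitable game, and let $M\geq2$.
There is a number $K\geq1$ satisfying
\begin{align}
 K&\geq N^{-M^d}/f(2/M),\label{eq:K1}\\
 \log_NK&\geq d\int_{2/M}^1x^{d-1}\log_N\frac1{f(x)}\,dx-8^d,\label{eq:K2}
\end{align}
such that, for all $\eta>0$, all $T$, every initial action and all strategies of the opponents,
\begin{align}
 R_T\leq\eta+\frac{N^2}{Kf(\eta)}\left(1+\frac1{Tf(2/M)}\right).
 \label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Use the order of Lemma~\ref{lem:cells}.
For a cell $c$, let $\Phi(c)$ be the minimum of
\begin{align}
 \sum_{l=1}^n\frac{N^{-(l-1)}}{f(w(c_{l-1},c_l))}+\frac{N^{-n}}{f(2/M)}
 \label{eq:Phi}
\end{align}
over all chains $c=c_0<\cdots<c_n$ with $n\geq0$.
Put $K:=\min_c\Phi(c)$.
Then $1\leq K\leq\Phi(c)\leq1/f(2/M)$, and
\begin{align}
 \Phi(c)\leq\frac1{f(w(c,c'))}+\frac{\Phi(c')}N\qquad(c<c').
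 \label{eq:Bellman}
\end{align}
Since every chain has $n<M^d$, Eq.~(\ref{eq:K1}) holds.

For Eq.~(\ref{eq:K2}), take a chain whose value is $K$, and let $\nu(x)$ be the number of indices $l$ with $\bar w_l>x$.
Let $x\geq2/M$.
If $\nu(x)<n$, then $w_{\nu(x)+1}\leq x$, so the corresponding term of (\ref{eq:Phi}) is at least $N^{-\nu(x)}/f(x)$.
If $\nu(x)=n$, the same is true of the last term.
Hence $\nu(x)\geq\log_N(1/f(x))-\log_NK$.
Lemma~\ref{lem:packing} now gives
\begin{align}
 8^d\geq\sum_l\bar w_l^{\,d}=d\int_0^\infty x^{d-1}\nu(x)\,dx
 \geq d\int_{2/M}^1x^{d-1}\log_N\frac1{f(x)}\,dx-\log_NK.
\end{align}

Next we follow the value of $\Phi$ at the cell of player $j$.
Consider a round in which she plays in $c$ with deficit $g>0$, and condition on her copying an opponent afterwards.
If $g>2/M$, she enters the cell $c^+$ of Lemma~\ref{lem:cells} with probability at least $1/(N-1)$.
By Eq.~(\ref{eq:Bellman}), the expected new value of $\Phi$ is then at least
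\begin{align}
 \frac{\Phi(c^+)}{N-1}\geq\frac{\Phi(c^+)}N+\frac K{N^2}\geq\Phi(c)-\frac1{f(g)}+\frac K{N^2}.
\end{align}
If $g\leq2/M$, the last expression is still a lower bound, because $\Phi(c)\leq1/f(g)$ and the new value is at least $K$.

She copies with probability $f(g)$.
Thus, given the play up to and including any round, the expected change of $\Phi$ is at least $f(g)K/N^2-1$.
This also holds when $g=0$.
Summing over rounds, we obtain
\begin{align}
 \frac K{N^2}\sum_{t=1}^T\mathbb E\left[f(g(\bm a^{(t)}))\right]\leq T+\frac1{f(2/M)}.
\end{align}
Finally, $g\leq1$ implies $g\leq\eta+f(g)/f(\eta)$, which yields Eq.~(\ref{eq:drift}).
\end{proof}

\begin{theorem}
\label{thm:criterion}
Let $N\geq3$, and let $f:(0,\infty)\to(0,1]$ be non-decreasing.
\begin{enumerate}
\item If Eq.~(\ref{eq:criterion}) holds, then $f$-IIB is unbeatable in every Lipschitz unexploitable game on $[0,1]^d$.
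\item If Eq.~(\ref{eq:criterion}) fails, then $f$-IIB can be beaten in some Lipschitz unexploitable game on $[0,1]^d$.
\item In either case, $f$-IIB can be beaten in some continuous unexploitable game on $[0,1]^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing the payoffs by $\kappa$ replaces $f(x)$ by $f(\kappa x)$, which does not affect Eq.~(\ref{eq:criterion}).
For the first statement, we may thus assume that the game is $1$-Lipschitz.
Lemma~\ref{lem:drift} gives $\limsup_TR_T\leq\eta+N^2/(Kf(\eta))$, and Eq.~(\ref{eq:K2}) shows that $K\to\infty$ as $M\to\infty$.
Letting $M\to\infty$ and then $\eta\to0$ proves the statement.

We prove the other two statements together.
Let $\gamma_0\geq\gamma_1\geq\cdots$ be the sequence in which, for $p=0,1,\dots$, the value $2^{-p}$ occurs
\begin{align}
 n_p:=1+\left\lceil\log\frac1{f(2^{-p-1})}\right\rceil
\end{align}
times.
The value $2^{-p-1}$ first occurs at the index $n_0+\cdots+n_p\geq p+1+\log(1/f(2^{-p-1}))$.
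Its occurrences therefore contribute at most $2^{-p}$ to $\sum_i2^{-i}/f(\gamma_i)$, and so
\begin{align}
 \sum_{i\geq0}\frac{2^{-i}}{f(\gamma_i)}<\infty.
 \label{eq:finite}
\end{align}
The part of the integral (\ref{eq:criterion}) over $[2^{-p-2},2^{-p-1}]$ is at least $2^{-(p+2)d}\log(1/f(2^{-p-1}))$.
Hence, if the integral is finite, then $\sum_i\gamma_i^d=\sum_pn_p2^{-pd}<\infty$.

Choose radii $\rho_0\geq\rho_1\geq\cdots>0$ with $\sum_i(2\rho_i)^d\leq2^{-d}$.
If the integral is finite, we take $\rho_{i+1}=\gamma_i/\kappa$ and $\rho_0=\rho_1$, with $\kappa$ large.
There are disjoint open cubes $Q_i\subseteq A$ of sides $2\rho_i$.
Indeed, round the sides up to powers of two, which keeps the total volume at most $1$, and place the cubes in order at dyadic positions.
At each step the free region is a non-empty union of dyadic cubes of the required size.

Let $u_i$ be the center of $Q_i$.
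Put $\sigma=i$ on $Q_i$ and $\sigma=-1$ elsewhere.
For each $i\geq0$, take the trap
\begin{align}
 (u_i;\,u_{i+1},u_0,\dots,u_0)
\end{align}
with radius $\rho_{i+1}$ and depth $\gamma_i$.
By Lemma~\ref{lem:traps}, the game is continuous and unexploitable, and it is Lipschitz if the integral is finite.
On profiles consisting of centers, a trap charges a player only in case of an exact match.

Let player $j$ start at $u_0$, and fix an opponent $k$.
If the last action of $j$ was $u_i$, then $k$ plays $u_{i+1}$ and the other opponents play $u_0$.
In the first round they use $i=0$.
Player $k$ always has maximal strength and earns $0$.
As long as $j$ stays at $u_i$ against this profile, she earns $-\gamma_i$.

For $i=0$, player $k$ is the only best opponent, so $j$ eventually moves to $u_1$.
For $i\geq1$, all opponents earn $0$.
She then eventually moves to $u_{i+1}$ with probability $1/(N-1)\leq1/2$, and to $u_0$ otherwise.
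In the round just after a move she earns $0$ and keeps her new action, after which the opponents adjust.

The returns to $u_0$ are thus renewal times.
A cycle reaches $u_i$ with probability at most $2^{1-i}$, and a visit to $u_i$ lasts $1+1/f(\gamma_i)$ rounds on average.
By Eq.~(\ref{eq:finite}), the mean length of a cycle is finite.
In each cycle $k$ gains at least $\gamma_0=1$ over $j$.
The renewal-reward theorem gives $\liminf_TR_T>0$.
\end{proof}

\subsection{A lower bound for all imitation rules}
We now turn to arbitrary rules. Put
\begin{align}
 \mu:=\begin{cases}\sqrt m&(d\geq2),\\ \sqrt{m/\log2m}&(d=1).\end{cases}
\end{align}
Note that $\mu\geq1$.
We need a sequence of actions along which an imitator loses as much as possible.

\begin{lemma}
\label{lem:ladder}
Let $n$ be a power of $4$, $M=\lceil(11n)^{1/d}\rceil$ and $\varepsilon=1/(2M)$.
There are distinct cells $z_0,\dots,z_r$ with $n\leq r<3n$, and radii $\rho_1,\dots,\rho_r\geq\varepsilon$, with the following properties.
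The open ball of radius $\rho_l$ about $z_{l-1}$ is covered by $z_0,\dots,z_{l-1}$, and the one about $z_l$ is covered by $z_l,\dots,z_r$.
Moreover $\sum_l\rho_l\geq\varepsilon n$, and if $d=1$ then $\sum_l\rho_l\geq\frac14\varepsilon n\log2n$.
\end{lemma}
\begin{proof}
For $d\geq2$, take any $n+1$ cells and $\rho_l=\varepsilon$.

Let $d=1$, $\ell_0=1$ and $\ell_i=4\ell_{i-1}+1$, so that $4^i\leq\ell_i<\frac43\cdot4^i$.
For two disjoint runs $P,Q$ of $\ell_i$ consecutive cells, we define a list $[P,Q]$ of all their cells.
For $i=0$ the list is $P,Q$.
For $i\geq1$, split the runs from left to right as $P=P_1\,p\,P_2P_3P_4$ and $Q=Q_1Q_2Q_3\,q\,Q_4$, where $p,q$ are single cells and the other parts have length $\ell_{i-1}$.
Set
\begin{align}
 [P,Q]:=[P_1,Q_1],\,[P_2,Q_2],\,p,\,q,\,[P_3,Q_3],\,[P_4,Q_4].
\end{align}
Both parts adjacent to $p$ precede it in the list, and both parts adjacent to $q$ follow it.
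Hence the step from $p$ to $q$ can be given the radius $(2\ell_{i-1}+1)\varepsilon\geq4^i\varepsilon/2$.
Steps which receive no radius in this recursion are given the radius $\varepsilon$.

The sum $S_i$ of the radii satisfies $S_0=\varepsilon$ and $S_i\geq4S_{i-1}+4^i\varepsilon/2$.
Therefore $S_i\geq(1+i/2)4^i\varepsilon$.
Taking $4^i=n$ and $r=2\ell_i-1$ completes the proof.
\end{proof}

We call $z_0,\dots,z_r$ the \emph{ladder}.

\begin{theorem}
\label{thm:lower}
For $N\geq3$, $T\geq2$ and $1\leq m\leq T$, we have $\Lambda(m,T)=\Omega\left((\mu+\log T)^{-1/d}\right)$.
\end{theorem}
\begin{proof}
Fix a memory-$m$ imitation rule.
Let $n$ be the smallest power of $4$ with $n\geq4\mu+2\ln2T$, and take the ladder of Lemma~\ref{lem:ladder}.
Then $\varepsilon=\Theta((\mu+\log T)^{-1/d})$, and
\begin{align}
 n\sum_l\rho_l\geq\varepsilon m.
 \label{eq:sweep}
\end{align}
For $d\geq2$ this follows from $n^2\geq m$.
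For $d=1$, the inequality $\log2m\leq2\sqrt m$ gives $2n\geq(2m)^{1/4}$, and hence $\frac14n^2\log2n\geq\mu^2\log2m=m$.
We shall find a game and opponents for which $R_T\geq\varepsilon/8$.

\emph{The games.}
Choose $4n$ disjoint pairs $(b_i,b_i')$ of cells outside the ladder.
A vector $\omega\in\{0,1\}^{4n}$ selects one member $u_i$ of each pair, and we call the other member the \emph{decoy}.
Let $\sigma=l$ on $z_l$, $\sigma=r+i$ on $u_i$, and $\sigma=-1$ on all other cells, including the decoys.
The game $G_\omega$ has three kinds of traps:
\begin{enumerate}
\item $(x;y,\dots,y)$ for all cells with $\sigma(x)<\sigma(y)$, with radius and depth $\varepsilon$;
\item $(x;b_i,b_i',\dots,b_i')$ for all $i$ and all cells with $0\leq\sigma(x)<r+i$, with radius and depth $\varepsilon$;
\item $(z_{l-1};z_l,\dots,z_l)$ for $1\leq l\leq r$, with radius and depth $\rho_l$.
\end{enumerate}
All are admissible, so $G_\omega$ is $1$-Lipschitz and unexploitable.

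Player $j$ starts at $z_0$.
Only centers will be played, so traps of the first two kinds act only on exact matches.
Two types of profiles will occur.

In the first type, $j$ plays some $x$ and all opponents play the same $y$.
In every trap, the ball about the first entry is disjoint from the balls about the other entries.
As there are at least two opponents, none of them is charged.
If $\sigma(x)<\sigma(y)$, then $j$ is charged at least $\varepsilon$.
Her payoff does not depend on $\omega_i$ unless $x$ or $y$ belongs to pair $i$.

The second type is an \emph{offer} $(x;b_i,b_i',\dots,b_i')$, where $j$ plays $x$ and $0\leq\sigma(x)<r+i$.
Each opponent then faces both $x$ and a member of pair $i$, which matches no trap of the first two kinds.
Traps of the third kind act only when everybody is on the ladder.
So $j$ earns $-\varepsilon$ and all opponents earn $0$, for either value of $\omega_i$.

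In particular, the opponents always earn $0$, and $j$ loses exactly her charge to each of them.

\emph{The strategy of the opponents.}
Say that $j$ is \emph{settled} at $x$ if everybody played $x$ in the last round, or if play has not begun and $x=z_0$.
She must then play $x$.
The opponents use three procedures.
\begin{itemize}
\item \emph{Pull to $y$.}
They all play $y$ until a round in which $j$ plays $y$ too.
In every use below, her only alternative to $y$ is a weaker action.
She thus loses at least $\varepsilon$ in every round of the pull except the last.
\item \emph{Climb.}
With $j$ settled at $z_0$, they pull to $z_1,\dots,z_r$ in turn.
This costs her at least $\sum_l\rho_l$.
\item \emph{Test $i$.}
With $j$ settled at $x\in\{z_r,u_{i-1}\}$, they make the offer of pair $i$, in which a fixed opponent plays $b_i$.
In the next round they all play $z_0$, and observe her action.
If it is $x$, they pull to $x$ and repeat the test.
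If it is $u_i$, she \emph{passes}, and they pull to $u_i$.
If it is the decoy, she \emph{fails}, and they pull to $z_0$.
\end{itemize}
A \emph{sweep} begins with a climb and continues with the tests $1,2,\dots,4n$.
After each of the first $n-1$ failures, another climb is inserted.
After the $n$-th failed test the sweep is \emph{complete}.
The opponents then wait at $z_0$ for $m$ rounds, during which $j$ must also play $z_0$, and begin a new sweep.
If all $4n$ tests end with fewer than $n$ failures, we say that $j$ \emph{escapes}, and the opponents play $z_0$ forever.

\emph{Escape is unlikely.}
Let $\omega$ be uniformly distributed.
At the start of a sweep, the memory of the rule is empty or consists of $m$ waiting rounds with zero payoffs.
Given $\omega$ and the past, the probability of escape in a sweep starting at round $t$ is therefore a function $e(t,\omega)$ of $t$ and $\omega$ alone.

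To bound its average for a fixed $t$, run one sweep from that memory at time $t$, with a uniform $\omega$.
Fix the random numbers of the rule and $\omega_1,\dots,\omega_{i-1}$.
Until $j$ first plays a member of pair $i$, nothing which she observes depends on $\omega_i,\dots,\omega_{4n}$.
The member which she plays, if any, is thus already determined, and it is the decoy with probability $1/2$.
Each sequence of $4n$ outcomes consequently has probability at most $2^{-4n}$.
By Hoeffding's inequality,
\begin{align}
 \mathbb E_\omega[e(t,\omega)]\leq2^{-4n}\sum_{i<n}\binom{4n}i\leq\exp(-n/2)\leq\frac1{2T}.
\end{align}
In the actual play, the probability that a sweep starts at $t$ and ends in an escape is at most $\mathbb E_\omega[e(t,\omega)]$.
Hence, with probability at least $1/2$, no sweep starting in the first $T$ rounds ends in an escape.

\emph{The loss.}
On this event, let $X$ be the total charge on $j$ in the first $T$ rounds, and let $W$ be the number of waiting rounds among them.
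The other rounds split into segments, each being either a pull within a climb, or an offer together with the next round and the ensuing pull.
Every segment, finished or not, begins with a charge of at least $\varepsilon$ and contains at most two rounds with a smaller charge.
Thus $X\geq\varepsilon(T-W)/3$.

Each waiting period follows a complete sweep, which contains $n$ climbs.
Eq.~(\ref{eq:sweep}) therefore gives $X\geq\varepsilon W$.
Together the two bounds yield $X\geq\varepsilon T/4$.
Since charges are never negative, the average of $R_T$ over $\omega$ is at least $\varepsilon/8$.
Some $\omega$ attains at least this value.
\end{proof}

\subsection{Optimality of the lower bound}
\begin{theorem}
\label{thm:upper}
For $N\geq3$, $T\geq2$ and $1\leq m\leq T$,
\begin{align}
 \Lambda(m,T)=\Theta\left((\mu+\log T)^{-1/d}\right).
\end{align}
Moreover, $f$-IIB with $f(x)=N^{-8(2/x)^d}$ guarantees $R_T=O((\log T)^{-1/d})$ for all $T\geq2$ simultaneously, in every $1$-Lipschitz unexploitable game.
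\end{theorem}
\begin{proof}
We first prove the last statement.
Let $M=\lfloor(\frac18\log_NT)^{1/d}\rfloor$ and $L=M^d$.
If $M<2$, then $T$ is bounded and $R_T\leq1$ suffices.
Otherwise we have $f(2/M)=N^{-8L}\geq1/T$ and $f(4/M)\geq N^{-4L}$.
Eqs.~(\ref{eq:K1}) and (\ref{eq:drift}) with $\eta=4/M$ give
\begin{align}
 R_T\leq\frac4M+N^{L+2}\,\frac{f(2/M)+1/T}{f(4/M)}\leq\frac4M+2N^{2-3L}\leq\frac6M.
\end{align}

By Theorem~\ref{thm:lower}, it remains to find a memory-$m$ rule with $R_T=O(\mu^{-1/d})$, since we can use the better of the two rules.
Now let $M=\lfloor\mu^{1/d}\rfloor$ and $L=M^d$.
Divide time into blocks of $m$ rounds.
The rule keeps a number $h(c)$ for each cell, and resets all of them to $0$ at the start of each block.

After a round with deficit $g\leq2/M$, the rule repeats its action.
After a round in cell $c$ with $g>2/M$, it copies a best opponent whose cell $c'$ has the least value of $h$, with ties broken by player number.
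It also performs the LRTA* update
\begin{align}
 h(c)\leftarrow\max\{h(c),\,h(c')+g\}.
\end{align}
The table $h$ can be recomputed from the rounds of the current block, so the rule has memory $m$.

Let $V(c)$ be the largest total weight of a chain starting at $c$, for the order of Lemma~\ref{lem:cells}.
Lemma~\ref{lem:packing} gives $V(c)\leq8H(L)$.
The inequality $h\leq V$ is preserved by each update, because
\begin{align}
 h(c')+g\leq h(c^+)+g\leq V(c^+)+w(c,c^+)\leq V(c).
\end{align}
By Eq.~(\ref{eq:swap}) we have $c'\neq c$.
Hence each switch raises the sum of $h$ over the cells not occupied by $j$ by at least $g$.
The deficits exceeding $2/M$ in one block therefore add up to at most $8LH(L)$.

There are at most $2T/m$ blocks, and our choice of $M$ gives $LH(L)\leq2m/M$ for every $d$.
We conclude that
\begin{align}
 R_T\leq\frac2M+\frac{16LH(L)}m\leq\frac{34}M=O(\mu^{-1/d}).
\end{align}
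\end{proof}

For $d\geq2$, memory thus has no effect on the order of the loss until it exceeds $(\log T)^2$ rounds.
The situation for two players is quite different.

\begin{proposition}
\label{prop:two}
For $N=2$, $T\geq2$ and $1\leq m\leq T$, the value $\Lambda(m,T)$ is $\Theta(T^{-1/d})$ if $d\geq2$ and $\Theta((\log T)/T)$ if $d=1$.
IIB attains these orders.
\end{proposition}
\begin{proof}
Let $x_1,x_2,\dots$ be the actions of IIB in the rounds with a positive deficit, and let $w_1,w_2,\dots$ be these deficits.
The action $x_{l+1}$ is the one which beat $x_l$.
By Lemma~\ref{lem:order}, the sequence is increasing for $\prec$ and separated.
Lemma~\ref{lem:packing} gives $R_T\leq8H(T)/T$.

For the lower bound, take a ladder with $\sigma=l$ on $z_l$, and use only the traps $(z_{l-1};z_l)$ with radius and depth $\rho_l$.
Player $j$ starts at $z_0$.
The opponent performs one climb and then stays at $z_r$, so he always earns $0$.
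If the climb lasts at least $T$ rounds, then $j$ loses at least $\varepsilon T/2$ by round $T$.
Otherwise she loses at least $\sum_l\rho_l$.

For $d\geq2$, choose $T\leq n<4T$, so that both quantities are $\Omega(T^{1-1/d})$.
For $d=1$, choose $\sqrt T\leq n<4\sqrt T$, so that both are $\Omega(\log T)$.
\end{proof}

\section{Example}
\label{sec:example}
The failure of IIB can be seen without traps.
Let three players choose points of $[0,1]$, and reward them for being far from the midrange:
\begin{align}
 s_k(\bm a)=\left|a_k-\frac{\max_ia_i+\min_ia_i}2\right|.
\end{align}
The largest action present always earns the highest payoff, so this Lipschitz game is unexploitable.
By the theorem of \cite{Ued2023}, IIB is unbeatable in its restriction to any finite grid, however fine.

Suppose that player $j$ uses IIB and is at $x\in(0,1)$.
For two consecutive rounds, the opponents play
\begin{align}
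 (y,y')=\begin{cases}
 (x/2,\;1/2)&(x<1/2),\\
 (1/4,\;3/4)&(x=1/2),\\
 (1/2,\;(1+x)/2)&(x>1/2).
 \end{cases}
\end{align}
In the first round the opponents tie, and $j$ trails both by $\min\{x-y,\,y'-x\}>0$.
She moves to $y$ or $y'$ with equal probability.
In the second round all three players tie, so she stays there and the opponents learn her position.
They then begin the next stage of two rounds.

From any $x\neq1/2$ she reaches $1/2$ with probability $1/2$ per stage.
In the long run, one third of the stages therefore begin at $1/2$, and each of these costs her $1/4$.
From every interior initial action, both opponents beat IIB by at least $1/24$ per round.

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that, with three or more players, the unbeatability of IIB in unexploitable games does not extend to $[0,1]^d$.
For Lipschitz payoffs it is restored by ignoring small deficits with overwhelming probability, and Eq.~(\ref{eq:criterion}) says exactly how much reluctance $f$-IIB needs.
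The repaired rule converges only logarithmically, and no imitation rule of fixed memory which is ignorant of the game has a better worst-case order.
We close with three comments on the assumptions.

First, the slow rates are a cost of imitation itself.
Consider a memory-one player who draws a uniformly random action from $A$ whenever her deficit exceeds $2/M$, and otherwise stays.
By Lemma~\ref{lem:cells} she never leaves the greatest cell, so $R_T\leq2/M+M^d/T$.
A suitable $M$ gives $O(T^{-1/(d+1)})$ for every $N$.
A benefit of exploration was also found, in a different model, in \cite{Ued2025}.

Second, our constructions for $N\geq3$ use ties between best opponents who play different actions.
If there are no such ties, the upper bound of Proposition~\ref{prop:two} holds for IIB with any $N$, by the same proof.
However, the no-degeneracy assumption of \cite{Ued2023}, under which different actions always earn different payoffs, cannot hold for $d\geq2$.
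Two players can exchange their actions along paths on which they never meet, and their payoff difference must vanish on the way.

Third, the games in Theorem~\ref{thm:lower} have finitely many strength levels.
They satisfy the condition of Definition~\ref{def:unexploitable} for all non-empty subsets of $A$, so the rates do not depend on which subsets are admitted.
The games in Theorem~\ref{thm:criterion} and Section~\ref{sec:example} are only claimed to satisfy it for finite or closed subsets.
We do not know the optimal rates for payoffs smoother than Lipschitz, nor whether the long-memory rate can be attained without knowing the time.

\end{document}
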